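# A Short Convergence Proof for the Mini-Block Fisher Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-block Fisher (MBF) method of Bahamou, Goldfarb and Ren trains a neural network by preconditioning the gradient with many small diagonal blocks of the Fisher matrix. Their main theorem states that an idealized version of MBF converges linearly if the block Jacobians have full row rank and the Jacobian is stable near initialization. Here we give a short, self-contained proof of this theorem. We write the MBF step as a convex combination of single-block steps, so that one singular value decomposition and the triangle inequality control both the residual and the step length. The proof gives explicit ranges for the damping and the learning rate, and holds for any number of blocks. It also shows that the iterates remain in the region where the Jacobian is assumed to be stable, which the original proof uses without verification.

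## 1 Introduction

Natural gradient (NG) methods (Amari, 1998) precondition the gradient by the inverse of the Fisher matrix. This matrix is too large to invert for a deep network, so practical methods keep only some of its diagonal blocks. KFAC (Martens and Grosse, 2015) and TENGraD (Soori et al., 2021) work with one block per layer. The MBF method of Bahamou, Goldfarb and Ren (2022), henceforth BGR, works with one block per convolution kernel or neuron.

Zhang et al. (2019) proved that exact NG descent converges linearly when the Jacobian has full row rank and varies little in a ball around the initial point. Their analysis was adapted to layer-wise blocks by Soori et al. (2021) and to mini-blocks by BGR, and their conditions were recently used for a gradient-regularized method by Dash et al. (2026). The only proof of the MBF theorem that we know of is BGR's. It expands the squared residual, estimates the resulting terms separately, and finds a range of damping values by a continuity argument.

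**Our Contributions:** We prove BGR's Theorem 1, under the same assumptions and with the same rate, by reducing it to two bounds on a single block. These bounds are preserved by averaging, so the interaction between blocks never has to be estimated. The proof is in Appendix A and uses only the singular value decomposition (SVD), the triangle and mean value inequalities, and a geometric series.

The ingredients have earlier sources. Tracking the unsquared residual and summing the step lengths to stay inside a ball goes back to Graves (1950); see Polyak and Tremba (2017) for damped Newton methods and Oymak and Soltanolkotabi (2018) for gradient descent. Our bound on the linearized residual is the inexact Newton condition of Dembo et al. (1982). Averaging single-block steps is a standard device in parallel optimization (e.g., Ferris and Mangasarian, 1994).

The closest idea is that of Karakida and Osawa (2020). They showed that, without damping and in the infinite-width limit, NG descent with $L$ layer-wise blocks has the same training outputs as exact NG descent once the learning rate is divided by $L$. The monotonicity behind our single-block bounds is used by Cayci (2024) for the Levenberg–Marquardt method without blocks. What we add is the observation that these ideas combine to give BGR's damped, finite-width theorem directly.

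## 2 Notation and Definitions

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $[K]:=\{1,\dots,K\}$.

**The residual.** For a network $f(W,x)$ with parameters $W\in\mathbb R^p$ and data $\{(x_i,y_i)\}_{i=1}^n$, let
$$u(W):=[f(W,x_1),\dots,f(W,x_n)]^\top,\qquad r(W):=u(W)-y .$$
The loss is $\frac12\|r(W)\|^2$.

**The Jacobian** of $u$ is $J(W)\in\mathbb R^{n\times p}$. The parameters are partitioned into $K\ge1$ mini-blocks. Layers play no role in the analysis, so we use a single index $b\in[K]$ and write $J=[J_1,\dots,J_K]$. We omit the argument $W$ when it is clear.

**The mini-block Fisher matrix** is $F_{MB}:=\frac1n\,\mathrm{Diag}(J_1^\top J_1,\dots,J_K^\top J_K)$.

## 3 The Idealized MBF Method

With exact gradients, damping $\lambda>0$ and learning rate $\eta\ge 0$, the method is
$$W(k+1)=W(k)+\Delta(W(k)),\qquad \Delta:=-\frac{\eta}{n}\,(F_{MB}+\lambda I)^{-1}J^\top r. \tag{1}$$
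BGR include the factor $1/n$ in their proof and omit it in their main text. We cover both conventions below.

Since $F_{MB}$ is block diagonal, the part of $\Delta$ in mini-block $b$ is
$$\Delta_b=-\eta P_b\,r,\qquad P_b:=(J_b^\top J_b+n\lambda I)^{-1}J_b^\top. \tag{2}$$
Here $-P_br$ is the Levenberg–Marquardt step that block $b$ would take if all other blocks were frozen. For $\eta\le1/K$, the MBF step is therefore a convex combination that gives weight $\eta$ to each of these $K$ steps and weight $1-K\eta$ to the zero step.

## 4 Linear Convergence

We use the two assumptions of BGR. The first says that each block Jacobian initially has linearly independent rows. The second limits the variation of the Jacobian near the initial point.

**Assumption 4.1.** $\lambda_0:=\min_{b\in[K]}\lambda_{\min}\big(J_b(W(0))\,J_b(W(0))^\top\big)>0$.

**Assumption 4.2.** For some $0<C\le\frac12$, the Jacobian exists and satisfies $\|J(W)-J(W(0))\|\le\frac C3\sqrt{\lambda_0}$ at every point of the ball
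$$B:=\Big\{W:\ \|W-W(0)\|\le \frac{3\,\|r(W(0))\|}{\sqrt{\lambda_0}}\Big\}.$$

**Theorem 1.** *Let Assumptions 4.1 and 4.2 hold, and set*
$$(\overline\lambda,\overline\eta):=\Big(\frac{25\lambda_0}{36n},\ \frac1K\Big)\ \text{ if }K\ge2,\qquad (\overline\lambda,\overline\eta):=\Big(\frac{\lambda_0}{18n},\ \frac13\Big)\ \text{ if }K=1 .$$
*For all $0<\lambda\le\overline\lambda$, $0\le\eta\le\overline\eta$ and $k\ge0$, the iterates (1) lie in $B$ and satisfy*
$$\|u(W(k))-y\|^2\le(1-\eta)^k\,\|u(W(0))-y\|^2. \tag{3}$$

BGR's Theorem 1 asserts (3) for all $\lambda$ in some interval $[\underline\lambda,\overline\lambda]$ and all $\eta$ up to some threshold $\eta_\lambda$. It follows by taking any $\underline\lambda\in(0,\overline\lambda)$ and $\eta_\lambda=\overline\eta$. The update without the factor $1/n$ is (1) with learning rate $n\eta$. For that convention, take $\eta_\lambda=\overline\eta/n$ and use $(1-n\eta)^k\le(1-\eta)^k$. The proof of Theorem 1 is given in Appendix A.

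**On the form of the assumptions:** The wording of BGR's first assumption and their proof both use $J_bJ_b^\top$, but their formula for $\lambda_0$ has $J_b^\top J_b$. The latter is a misprint. For scalar blocks with $u(W)=(W_1+\dots+W_K,\,0)^\top$ and $y=(0,1)^\top$, the Jacobian is constant and $J_b^\top J_b=1$, yet $\|r\|\ge1$ everywhere.

BGR write their second assumption with the symbol $W(k)$, and apply it along the segments between iterates. We have accordingly stated it on the whole ball, as in Condition 2 of Zhang et al. (2019), from which it is taken.

## 5 Comparison with the Original Proof

Table 1 compares our argument with the one in the arXiv text of BGR.

**Table 1: The two proofs.**

| | BGR | Appendix A |
|---|---|---|
| Matrices analyzed | A $Kn\times p$ block Jacobian, its Gram matrix and a stacking matrix | One block $J_b$ |
| One-step estimate | Expand the square, then bound the cross term, remainder and quadratic term | Triangle inequality |
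| Damping interval | Continuity of an auxiliary function | Explicit |
| Number of blocks | $K\ge3$ | $K\ge1$ |
| Iterates remain in $B$ | Used without proof | Geometric series |

The one damping value that BGR exhibit is $\lambda=4\lambda_0/(9n)$, for which their threshold is
$$\eta_\lambda=\frac{K-C\sqrt K-1}{(K+C\sqrt K/2)^2}<\frac1K .$$
Theorem 1 includes these parameters. Appendix B, which is not needed for the theorem, shows that the argument also reaches every larger damping value allowed in their proof.

The proof also gives a better rate than (3). For $K\ge2$, $\lambda\le\overline\lambda$ and $\eta=1/K$, the contraction factor $q$ in Appendix A is at most $0.7$. The loss then at least halves in each iteration, however many blocks there are.

## 6 Conclusion and Future Research

Under BGR's assumptions, each mini-block alone can remove a fixed fraction of the linearized residual with a proportionally short step. Linear convergence of MBF follows because this property is preserved by convex combinations. A natural next question is whether the same argument extends to mini-batch gradients and moving-average preconditioners.

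# Supplementary Materials

## A Proof of Convergence

**Proof of Theorem 1.** Set
$$s:=\tfrac56\sqrt{\lambda_0},\qquad \mu:=n\lambda,\qquad \theta:=\frac{s^2}{s^2+\mu},\qquad a:=K\theta\eta .$$
The hypotheses give $\mu\le s^2$, $K\eta\le1$, and $\|J(W)-J(W(0))\|\le s/5$ on $B$.

**Step 1: one block.** Let $W\in B$. A submatrix has no larger norm than the whole matrix, so for every $v\in\mathbb R^n$,
$$\|J_b(W)^\top v\|\ge\big(\sqrt{\lambda_0}-s/5\big)\|v\|=s\|v\|.$$
Thus $J_b$ has a thin SVD $U\Sigma V^\top$ in which $U$ is an orthogonal $n\times n$ matrix and every singular value is at least $s$. By (2),
$$I-J_bP_b=U\,\mu(\Sigma^2+\mu I)^{-1}\,U^\top,\qquad P_b=V\,\Sigma(\Sigma^2+\mu I)^{-1}\,U^\top .$$
Both $\mu/(x^2+\mu)$ and $x/(x^2+\mu)$ decrease for $x\ge s\ge\sqrt\mu$. Evaluating them at $x=s$ gives
$$\|I-J_bP_b\|\le1-\theta,\qquad \|P_b\|\le\theta/s. \tag{4}$$

**Step 2: averaging over the blocks.** By (2),
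$$r+J\Delta=(1-K\eta)\,r+\eta\sum_{b=1}^K(I-J_bP_b)\,r,\qquad \|\Delta\|\le\eta\sum_{b=1}^K\|P_br\| .$$
Since $1-K\eta\ge0$, the triangle inequality and (4) give, at every point of $B$,
$$\|r+J\Delta\|\le(1-a)\|r\|,\qquad \|\Delta\|\le\frac as\,\|r\|. \tag{5}$$

**Step 3: induction.** Write $r_j:=r(W(j))$ and $q:=1-\frac35a\in[0,1]$. Suppose that $W(j)\in B$ and $\|r_j\|\le q^j\|r_0\|$ for all $j\le k$, which is true for $k=0$. By the second bound in (5),
$$\|W(k+1)-W(0)\|\le\frac as\sum_{j=0}^kq^j\|r_0\|=\frac{5}{3s}\,(1-q^{k+1})\|r_0\|\le\frac{2\|r_0\|}{\sqrt{\lambda_0}} .$$
So $W(k+1)\in B$, and the segment from $W(k)$ to $W(k+1)$ lies in $B$. On this segment the Jacobian differs from $J(W(k))$ by at most $2s/5$. With $J$ and $\Delta$ evaluated at $W(k)$, the mean value inequality and (5) give
$$\|r_{k+1}\|\le\|r_k+J\Delta\|+\tfrac25s\|\Delta\|\le\big(1-a+\tfrac25a\big)\|r_k\|=q\|r_k\| .$$
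This completes the induction.

To obtain (3), it remains to check that $q^2\le1-\eta$.

- If $K\ge2$, then $\theta\ge\frac12$ gives $a\ge\eta$. Hence $q^2\le(1-\frac35\eta)^2\le1-\eta$, because $\eta\le\frac12<\frac59$.
- If $K=1$, then $\mu\le\lambda_0/18$ gives $\theta\ge\frac{25}{27}$. Hence $q^2\le(1-\frac59\eta)^2\le1-\eta$, because $\eta\le\frac13<\frac9{25}$. ∎

## B Larger Damping Values

BGR choose their interval inside the set where
$$\varphi(\lambda):=\frac{2K\lambda_0}{\lambda_0+\frac94n\lambda}-\frac{2C}{3}\sqrt{\frac{K\lambda_0}{n\lambda}}-1>0,$$
and their threshold $\eta_\lambda$ is at most $\varphi(\lambda)/K^2$. For large $K$ this set extends beyond $\overline\lambda$. We show that (3) holds there too.

In the notation of Appendix A, suppose that $\mu>s^2$, $\varphi(\lambda)>0$ and $0\le\eta\le\varphi(\lambda)/K^2$. Set
$$z:=\tfrac12\sqrt{K\lambda_0/\mu},\qquad \kappa:=K\theta-\tfrac23Cz .$$
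Since $s^2\ge\frac49\lambda_0$ and $\theta\le\frac12$, we have $0<\varphi(\lambda)\le2\kappa-1\le K$. In particular $\eta\le1/K$. The first bound in (5), whose proof did not need $\mu\le s^2$, therefore still holds.

In place of the second bound, we use $x/(x^2+\mu)\le1/(2\sqrt\mu)$ and $\|\Delta\|^2=\sum_b\|\Delta_b\|^2$ to get
$$\|\Delta\|\le\eta z\,\|r\|/\sqrt{\lambda_0}\qquad\text{on }B.$$

Next, $z\le2\kappa$. For $z\le1$ this follows from $2\kappa>1$. For $z>1$, we have $K\theta\ge Ks^2/(2\mu)\ge z^2$, so $\kappa\ge z^2-z/3\ge2z/3$.

Step 3 now applies with $q=1-\eta\kappa$. The step lengths sum to at most $z\|r_0\|/(\kappa\sqrt{\lambda_0})\le2\|r_0\|/\sqrt{\lambda_0}$, so the next iterate lies in $B$. The Jacobian varies by at most $\frac23C\sqrt{\lambda_0}$ on $B$, so
$$\|r_{k+1}\|\le\big(1-K\theta\eta+\tfrac23C\eta z\big)\|r_k\|=q\|r_k\| .$$
Finally, $q^2\le1-\eta$ because $\eta\kappa^2\le\eta K^2\le2\kappa-1$. ∎

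## C Limitations

Like BGR's theorem, ours concerns the full-batch method with the true Fisher blocks. Assumption 4.1 forces every mini-block to contain at least $n$ parameters, which small convolution kernels do not satisfy on realistic data sets.

For $\lambda<4\lambda_0/(9n)$, the formula for $\eta_\lambda$ inside BGR's proof can exceed $1/K$, by a factor of less than two. Their theorem asks only for sufficiently small learning rates, and we make no claim for $\eta>1/K$.
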